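# The Limits of Capacity Scaling for M-Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A base polyhedron on $n$ elements can be moved to the coarser lattice $\alpha\mathbf Z^V$ with error $O(n\alpha)$ by adding a strictly submodular function before rounding. This paper determines how far that principle extends to integer-valued M-convex functions with bounded domain. A scaling must be M-convex on $\alpha\mathbf Z^V$, and its error is the largest displacement of the minimizer under a linear price. Error $n^2\alpha$ is attainable whenever the graph of interacting variables contains no $K_4$. In contrast, for every $\alpha\ge2$ and every large $R$, there is a function of four variables for which every scaling has error $\Omega(\alpha R/\log^4R)$ at some price whose components differ by less than $R$. A general upper bound of $2n\alpha R$ for such prices shows that, for fixed $n$, this is tight up to the logarithmic factor.

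## 1 Introduction

M-convex functions are the cost functions naturally associated with base polyhedra (Murota [12]). The optimal cost of an integral flow with separable convex arc costs, viewed as a function of its boundary, is M-convex. So is the indicator function of the integral bases of a submodular system. The M-convex submodular flow problem [11] therefore contains the convex cost submodular flow problem. In economics the same functions describe substitutable indivisible goods [3, 8].

Capacity scaling replaces a problem by one of the same kind on a coarser lattice, whose optimum is a good starting point. Iwata [5] made this possible for submodular constraints. He replaced a submodular function $f$ by

$$f_\alpha(X)=\alpha\lfloor f(X)/\alpha\rfloor+\alpha\,|X|\,|V-X|,$$

which is again submodular. The new function depends only on $f$ and $\alpha$, yet for every linear objective it moves the optimal base by only $O(n\alpha)$ in each coordinate, where $n=|V|$. Quadratic perturbations also repair approximately submodular functions [2], and roundings of rank functions have recently been used to compute equilibria [4].

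For an M-convex function, the obvious candidate is its restriction to $\alpha\mathbf Z^V$. It is well known that this need not be M-convex. For example, take unit capacity arcs from each of the vertices $1,2$ to each of $3,4$. The only even boundaries of flows are $0$ and $(2,2,-2,-2)$, and no exchange is possible between them.

Earlier work goes around this difficulty. Moriguchi–Murota–Shioura [10] proved a proximity theorem and applied it to classes closed under restriction. Shioura [13] and Tamura [14] gave minimization algorithms that do not need the restriction to be M-convex. For flow problems, Iwata–Shigeno [7] scaled the conjugate function, which coarsens prices instead of quantities, and Iwata–Moriguchi–Murota [6] worked with a relaxation of the flow problem. These methods do not tell us whether some perturbation yields an M-convex scaling with small error, as it does for base polyhedra.

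We answer this question for integer-valued functions with bounded domain in the hyperplane $x(V)=0$. The main result, Theorem 7, is negative and applies to every possible perturbation. There are functions of four variables for which every M-convex function on $\alpha\mathbf Z^V$ misplaces the minimizer by $\Omega(\alpha R/\log^4R)$ at some price whose components differ by less than $R$. For $\alpha=2$ this is $\Omega(U^{1/3}/\log^4U)$, where $U$ bounds the domain. The error is thus exponential in the number of digits of the data.

Two positive results show that the example is close to extremal. Iwata's formula, applied to the conjugate function, always gives error at most $2n\alpha R$ at such prices (Theorem 3). Moreover, if no four variables interact pairwise, error $n^2\alpha$ is attainable at all prices (Theorem 6). Hence the functions with a prescribed interaction graph can be scaled with bounded error exactly when that graph has no $K_4$.

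The lower bound rests on the following observation. Suppose that a coordinate of the true minimizer stays constant while the price of another variable increases. The same coordinate of the scaled minimizer is monotone along this line, so it can change only a few times. We arrange many such lines, meeting in many copies of one linear system that has no nearby solution in multiples of $\alpha$. Every copy forces a change on some line, and the changes accumulate.

## 2 Scalings of M-Convex Functions

Let $V$ be a set of cardinality $n\ge2$. We write $\chi_v$ and $\chi_X$ for characteristic vectors, $\mathbf 1=\chi_V$, and $x(X)=\sum_{v\in X}x(v)$. A function $\omega:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is *M-convex* if, whenever $x,y\in\operatorname{dom}\omega$ and $x(u)>y(u)$, there is $v$ with $x(v)<y(v)$ such that

$$\omega(x)+\omega(y)\ge\omega(x-\chi_u+\chi_v)+\omega(y+\chi_u-\chi_v).\tag{1}$$

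Its domain is the set of integer points of a base polyhedron, so $x(V)$ is constant on it. By an *instance* we mean an integer-valued M-convex function whose domain is bounded and satisfies $x(V)=0$.

A vector $p\in\mathbf R^V$ is called a *price*, and its *spread* is $\max_vp(v)-\min_vp(v)$. Let $x_\omega(p)$ denote the minimizer of $\omega(x)-\langle p,x\rangle$ when it is unique.

For a positive integer $\alpha$, an *$\alpha$-scaling* is any function $\omega':\alpha\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with bounded domain such that $y\mapsto\omega'(\alpha y)$ is M-convex. For $R\in\{1,2,\dots,\infty\}$, its *error* with respect to an instance $\omega$ is

$$e_R(\omega,\omega')=\sup\|x_\omega(p)-x_{\omega'}(p)\|_\infty ,$$

where $p$ ranges over the prices of spread less than $R$ at which both minimizers are unique.

Ties occur only on finitely many hyperplanes, and unique minimizers are locally constant. Hence $p$ may be restricted further to any dense set. Each vertex of the convex hull of tied minimizers is the unique minimizer on an open set of nearby prices. Thus $e_R$ also bounds the Hausdorff distance between the two convex hulls when there are ties.

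The *exchange graph* of an instance $\omega$ has vertex set $V$. It joins $u$ and $v$ if changing $p(u)$ alone can change $x_\omega(p)(v)$.

We call $g:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ *L-convex* if it has nonempty domain, is submodular, and satisfies $g(q+\mathbf 1)=g(q)$. Put

$$g^\bullet(x)=\sup_{q\in\mathbf Z^V}\{\langle q,x\rangle-g(q)\},\qquad D_vg(q)=g(q+\chi_v)-g(q),\qquad \kappa_{uv}g=-D_uD_vg\quad(u\ne v).$$

A price is *regular* if no two of its components differ by an integer. We use four standard facts.

**(F1)** M-convexity is preserved by adding a linear function, by restriction to an integral box meeting the domain, and by infimal convolution of functions with bounded domains [12, Theorem 6.13].

**(F2)** Let $\omega$ be M-convex, and let $x\in\operatorname{dom}\omega$ satisfy $\omega(x)\le\omega(x+\alpha(\chi_u-\chi_v))$ for all $u,v$. Then some minimizer $x^*$ of $\omega$ satisfies $\|x-x^*\|_\infty\le(n-1)(\alpha-1)$. See [10] and [12, Theorem 6.37].

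**(F3)** The map $g\mapsto g^\bullet$ is a bijection from the L-convex functions to the integer-valued M-convex functions with domain in $x(V)=0$. Its inverse is given by the same formula [12, Theorem 8.12].

**(F4)** Let $g$ be L-convex, let $p$ be regular, and put $q^v=\lceil p-p(v)\mathbf 1\rceil$. If $q^v$ and $q^v+\chi_v$ lie in $\operatorname{dom}g$ for all $v$, then $x_{g^\bullet}(p)$ exists and

$$x_{g^\bullet}(p)(v)=D_vg(q^v)\qquad(v\in V).\tag{2}$$

Indeed, the convex extension of $g$ is affine near $p$, with this integral gradient [12, Theorem 7.19].

By (2), the exchange graph of an instance $g^\bullet$ joins $u$ and $v$ exactly when $\kappa_{uv}g$ is not identically zero. The next two lemmas are also standard, and we include their short proofs.

LEMMA 1. *Let $\operatorname{dom}g$ be either $\mathbf Z^V$ or the set $Q_R$ of integer vectors of spread at most $R$, where $R\ge1$. If $\kappa_{uv}g(q)\ge0$ whenever the four points involved lie in $\operatorname{dom}g$, then $g$ is submodular.*

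*Proof.* The domain is a sublattice of $\mathbf Z^V$. For $q,q'$ in it, move from $q\wedge q'$ to $q$ by repeatedly raising a lowest unfinished coordinate by one. This chain stays in the domain. Do the same for $q'$. The two chains use disjoint coordinates, and the joins of their members form a grid of unit squares in the domain. Summing over this grid gives $g(q)+g(q')\ge g(q\vee q')+g(q\wedge q')$. ∎

LEMMA 2. *Let $\omega'$ be an $\alpha$-scaling with unique minimizers at $p$ and $\tilde p$. If $\tilde p\ge p$ and $\tilde p(v)=p(v)$, then $x_{\omega'}(\tilde p)(v)\le x_{\omega'}(p)(v)$.*

*Proof.* After rescaling we may assume $\alpha=1$. Let $x$ and $\tilde x$ be the minimizers, and suppose $\tilde x(v)>x(v)$. Apply (1) to $\tilde x,x,v$, and let $w$ be the element it provides. Uniqueness gives

$$\omega'(x+\chi_v-\chi_w)-\omega'(x)>p(v)-p(w),\qquad \omega'(\tilde x-\chi_v+\chi_w)-\omega'(\tilde x)>\tilde p(w)-\tilde p(v).$$

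The left-hand sides have sum at most zero, while the right-hand sides have sum $\tilde p(w)-p(w)\ge0$. This is a contradiction. ∎

## 3 Two Scaling Schemes

The first scheme is Iwata's, carried from $\{0,1\}^V$ to $\mathbf Z^V$. Define

$$b(q)=\sum_{\{u,v\}\subseteq V}(q(u)-q(v))^2,$$

so that $b(\chi_X)=|X|\,|V-X|$.

THEOREM 3. *For every instance $\omega$ and all positive integers $\alpha$ and $R$, there is an $\alpha$-scaling $\omega'$ with $e_R(\omega,\omega')\le2n\alpha R$.*

*Proof.* Write $\omega=g^\bullet$. The function $g$ is finite everywhere because $\operatorname{dom}\omega$ is bounded. Put $h=\lfloor g/\alpha\rfloor+b$. Since $\kappa_{uv}b=2$ and $\kappa_{uv}\lfloor g/\alpha\rfloor>-2$, the function $h$ is L-convex. Define $\omega'(\alpha y)=\alpha h^\bullet(y)$.

Let $p$ be regular with spread less than $R$. Then $-R\le q^v(v)-q^v(u)\le R-1$ for $u\ne v$, and hence $|D_vb(q^v)|\le(n-1)(2R-1)$. By (2),

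$$|x_{\omega'}(p)(v)-x_\omega(p)(v)|=|\alpha D_vh(q^v)-D_vg(q^v)|\le\alpha+\alpha(n-1)(2R-1)\le 2n\alpha R.$$

Finally, restrict $\omega'$ to a box containing all these minimizers. ∎

The second scheme uses no perturbation. It splits the function into pieces with at most three variables and restricts each piece to the coarse lattice. That restriction works in three variables is known (cf. [9]).

LEMMA 4. *If $|V|\le3$ and $\omega$ is an instance with $0\in\operatorname{dom}\omega$, then its restriction to $\alpha\mathbf Z^V$ is an $\alpha$-scaling.*

*Proof.* We may assume $V=\{1,2,3\}$. The domain is then the set of integer points in the intersection of a box with $x(V)=0$.

Take distinct $x,y\in\alpha\mathbf Z^V\cap\operatorname{dom}\omega$. After renaming the coordinates, and interchanging $x$ and $y$ if necessary, we have $x-y=sd+s'd'$. Here $d=\chi_1-\chi_2$, $d'=\chi_1-\chi_3$, and $s,s'$ are nonnegative multiples of $\alpha$.

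Suppose $s>0$. For $0\le k<\alpha$, the points $y+kd$ and $x-(\alpha-k-1)d$ lie in the domain. The former has the larger second coordinate, and it is smaller only in the first coordinate. Thus (1) gives

$$\omega(y+kd)+\omega(x-(\alpha-k-1)d)\ge\omega(y+(k+1)d)+\omega(x-(\alpha-k)d).$$

Summing over $k$ yields $\omega(y)+\omega(x)\ge\omega(y+\alpha d)+\omega(x-\alpha d)$. The same holds for $d'$ if $s'>0$. These inequalities supply every exchange required for $(x,y)$ and for $(y,x)$. ∎

The splitting uses the idea by which Billionnet–Minoux [1] treated cubic pseudo-Boolean functions: in a second difference, the contributions of different third variables can be minimized independently.

LEMMA 5. *Suppose that the exchange graph $H$ of an instance $g^\bullet$ has no $K_4$ subgraph. Then*

$$g(q)=g(0)+\langle x_0,q\rangle+\sum_Tg_T(q|_T),$$

*where $T$ ranges over the edges and triangles of $H$, $x_0\in\mathbf Z^V$ satisfies $x_0(V)=0$, and each $g_T^\bullet$ is an instance on $T$ whose domain contains $0$.*

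*Proof.* All functions of $q$ in this proof are integer-valued and invariant under adding $\mathbf 1$.

Let $T=\{u,v,w\}$ be a triangle. Every $z\notin T$ is nonadjacent to a member of $T$, so $D_uD_vD_wg$ depends only on $q|_T$. Each of $D_u,D_v,D_w$ is surjective on the integer-valued functions on $\mathbf Z^T/\mathbf Z\mathbf 1$, as one sees by summing along lines. Choose $G_T$ on $\mathbf Z^T$ with $D_uD_vD_wG_T=D_uD_vD_wg$.

Fix an edge $uv$. The function $\kappa_{uv}g-\sum_{T\supset\{u,v\}}\kappa_{uv}G_T$ is annihilated by $D_z$ for every $z\ne u,v$. It is therefore a function $k_{uv}(\tau)$ of $\tau=q(u)-q(v)$, and

$$k_{uv}(\tau)+\sum_{T\supset\{u,v\}}\kappa_{uv}G_T(q)\ge0 .$$

For fixed $q(u)$ and $q(v)$, the summands depend on distinct third coordinates. Hence each has a finite minimum $m_{uv,T}(\tau)$, and $k_{uv}+\sum_Tm_{uv,T}\ge0$.

A function $\theta(q(u)-q(v))$ has $\kappa_{uv}$ equal to $\theta(\tau+1)-2\theta(\tau)+\theta(\tau-1)$, which can be any integer sequence. Its other mixed differences vanish. By subtracting three such functions from $G_T$, we obtain $g_T$ with $\kappa_{uv}g_T=\kappa_{uv}G_T-m_{uv,T}\ge0$ for each pair in $T$. For each edge, choose $g_{\{u,v\}}$ with $\kappa_{uv}g_{\{u,v\}}=k_{uv}+\sum_Tm_{uv,T}$.

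All these functions are L-convex by Lemma 1. We subtract an affine function from each so that $g_T(0)=0$ and $0\in\operatorname{dom}g_T^\bullet$. All mixed differences of $g-\sum_Tg_T$ vanish. Its difference in direction $v$ thus depends only on $q(v)$, and is constant by invariance. This proves the formula.

Each $g_T$ is bounded below, and $g$ has at most linear growth. Hence each $g_T$ has at most linear growth, and $\operatorname{dom}g_T^\bullet$ is bounded. ∎

THEOREM 6. *If the exchange graph of an instance $\omega$ has no $K_4$ subgraph, then for every $\alpha$ there is an $\alpha$-scaling $\omega'$ with $e_\infty(\omega,\omega')\le n^2\alpha$.*

*Proof.* Apply Lemma 5, put $\omega_T=g_T^\bullet$, and let $\omega'_T$ be its restriction to $\alpha\mathbf Z^T$. Round $x_0$ to $x_0'\in\alpha\mathbf Z^V$ with $x'_0(V)=0$ and $\|x_0-x_0'\|_\infty<\alpha$. Regarding $\mathbf Z^T$ as a subset of $\mathbf Z^V$, define

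$$\omega'(x)=\min\Big\{\sum_T\omega'_T(x_T)\ \Big|\ x=x_0'+\sum_Tx_T\Big\}.$$

This is an $\alpha$-scaling by Lemma 4 and (F1). For a dense set of regular prices, (2) and the definition of $\omega'$ give

$$x_\omega(p)=x_0+\sum_Tx_{\omega_T}(p|_T),\qquad x_{\omega'}(p)=x_0'+\sum_Tx_{\omega'_T}(p|_T).$$

By (F2), corresponding summands differ by at most $2\alpha$. Each element lies in at most $\binom n2$ sets $T$. The error is therefore at most $\alpha+n(n-1)\alpha\le n^2\alpha$. ∎

## 4 An Obstruction in Four Variables

We now prove the main result.

THEOREM 7. *There are absolute constants $c>0$ and $R_0$ with the following property. Let $K\subseteq V$ have four elements, and let $\alpha\ge2$ and $R\ge R_0$ be integers. Then there is an instance $\omega$ such that every $\alpha$-scaling $\omega'$ satisfies*

$$e_R(\omega,\omega')\ge\frac{c\,\alpha R}{\log^4R}.$$

*Every $x\in\operatorname{dom}\omega$ vanishes outside $K$ and satisfies $\|x\|_\infty\le510\,\alpha R^3$.*

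Let $K=\{1,2,3,4\}$, and write coordinates in $K$ as subscripts. The *partner* $\bar v$ of $v\in K$ is defined by the pairs $\{1,2\}$ and $\{3,4\}$. Let $F_0=0,\ F_1=1,\dots$ be the Fibonacci numbers, and let $L$ be least with $F_{L-1}\ge R$. Put

$$F=F_{L-1},\qquad\beta=\lfloor\alpha/2\rfloor,\qquad B=\beta F.$$

Then $R\le F<2R$ and $L=\Theta(\log R)$.

### 4.1 A linear system that cannot be rounded

Consider matrices indexed by $\{0,\dots,L\}^2$. A matrix is *additive* on a rectangle $I\times J$ if its entries there have the form $\rho(i)+\gamma(j)$. Let $I_r\times J_r$ $(0\le r<m)$ be the following $m=4L-7$ rectangles: $\{0,1\}\times\{0,1\}$ and, for $2\le k\le L-1$,

$$\begin{gathered}\{0,k\}\times\{0,k-1\},\qquad\{0,k\}\times\{k,k+1\},\\ \{k-1,k+1\}\times\{0,k-1\},\qquad\{k,k+1\}\times\{k-1,k+1\}.\end{gathered}$$

The four corners $\{0,L\}^2$ are covered by these rectangles. Define a matrix $Y$ by

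$$Y(k,k)=Y(k,k+1)=Y(k+2,k)=\beta F_{k-1}\qquad(k\ge1),$$

whenever the indices are in range, and let all other entries be zero.

LEMMA 8. *The matrix $Y$ is additive on every $I_r\times J_r$. Any matrix $Y'$ with entries in $\alpha\mathbf Z$ that is additive on all these rectangles differs from $Y$ by at least $\alpha F/12$ at one of the four corners.*

*Proof.* Consider a matrix $Z$ whose row $0$ and column $0$ vanish. Additivity on the listed rectangles means that $Z(1,1)=0$ and

$$Z(k,k-1)=0,\qquad Z(k,k+1)=Z(k,k),\qquad Z(k+1,k-1)=Z(k-1,k-1),$$

$$Z(k+1,k+1)+Z(k,k-1)=Z(k,k+1)+Z(k+1,k-1).$$

The matrix $Y$ satisfies these equations. They imply the Fibonacci recurrence on the diagonal, so $Z(L,L)=F\cdot Z(2,2)$.

Apply this to $Z(i,j)=Y'(i,j)-Y'(i,0)-Y'(0,j)+Y'(0,0)$. The alternating sum of the corners of $Y'$ is then a multiple of $\alpha F$. For $Y$ that sum is $\beta F$. The two sums differ by at least $\beta F\ge\alpha F/3$. ∎

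On $I_r\times J_r$ write $Y(i,j)=\rho_r(i)+\gamma_r(j)$. Since the entries of $Y$ lie in $[0,B]$, we can take $\rho_r$ and $\gamma_r$ to be integers of absolute value at most $B$.

### 4.2 Placing the system in the price lattice

Put $N=4L$ and $W=2N^3$. Define four sets of integers by

$$\begin{aligned}
A_{13}&=\{i-N^2r\mid 0\le r<m,\ i\in I_r\}+W\mathbf Z,\\
A_{23}&=\{Nj-N^2r'\mid 0\le r'<m,\ j\in J_{r'}\}+W\mathbf Z,\\
A_{14}&=\{i'-N^3\varepsilon\mid0\le i'\le L,\ \varepsilon\in\{0,1\}\}+W\mathbf Z,\\
A_{24}&=\{Nj'-N^3\varepsilon'\mid0\le j'\le L,\ \varepsilon'\in\{0,1\}\}+W\mathbf Z.
\end{aligned}$$

Reading digits in base $N$ shows that an element of any of these sets determines its two parameters.

A point $P\in\mathbf Z^4$ is *$v$-marked* if it satisfies the two conditions

$$P_u-P_w\in A_{uw}\qquad(u\in\{1,2\},\ w\in\{3,4\},\ v\in\{u,w\}).$$

For a $v$-marked point, define $\xi_v(P)$ from the parameters of these two conditions:

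$$\xi_1(P)=-\varepsilon\rho_r(i),\qquad\xi_2(P)=-\varepsilon'\gamma_{r'}(j),\qquad\xi_3(P)=0,\qquad\xi_4(P)=\varepsilon Y(i',j').$$

Neither the property of being $v$-marked nor this value of $\xi_v(P)$ depends on $P_{\bar v}$.

Suppose that $P$ is marked for all four $v$. The identity $(P_1-P_3)-(P_1-P_4)=(P_2-P_3)-(P_2-P_4)$ gives

$$(i-i')+N(j'-j)+N^2(r'-r)+N^3(\varepsilon-\varepsilon')\equiv0\pmod W.$$

The first three differences have absolute value less than $N$, and the last at most one. So all four vanish, and

$$\sum_v\xi_v(P)=\varepsilon\,\big(Y(i,j)-\rho_r(i)-\gamma_r(j)\big)=0.$$

At every other point, choose the first unspecified coordinate of $\xi(P)$ to make the sum zero, and set the remaining unspecified coordinates to zero. Thus $\xi(P)$ always has sum zero, $\|\xi(P)\|_1\le6B$, and $\xi(P+\mathbf 1)=\xi(P)$.

The characteristic vectors of the six sets

$$\emptyset,\quad\{1\},\quad\{2\},\quad\{1,2\},\quad\{1,2,3\},\quad\{1,2,4\}$$

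are distinct modulo $2\mathbf Z^4+\mathbf Z\mathbf 1$. We may therefore define $\psi:\mathbf Z^4\to\mathbf Z$ by

$$\psi(2P+\chi_X+k\mathbf 1)=\sum_{v\in X}\xi_v(P)\qquad(P\in\mathbf Z^4,\ k\in\mathbf Z)\tag{3}$$

for these six sets $X$, and by $\psi=0$ at all other points. Formula (3) holds for $X=K$ as well, and $|\psi|\le3B$.

The function $\psi$ need not be submodular. We repair it with a function that is strictly submodular except along the marked lines. For $u\in\{1,2\}$ and $w\in\{3,4\}$, let $\Psi_{uw}(0)=0$ and

$$\Psi_{uw}(\tau+1)-\Psi_{uw}(\tau)=\begin{cases}0&(\tau\in2A_{uw}),\\1&\text{otherwise.}\end{cases}$$

With sums over these four pairs, put

$$S(q)=\sum\Psi_{uw}(q_u-q_w),\qquad g_0(q)=17R\sum(q_u-q_w)^2-S(q)^2.$$

Finally, let $\lambda=3\alpha F$. Define $g=\lambda g_0+\psi$ on $Q_R\subseteq\mathbf Z^4$, and $g=+\infty$ elsewhere.

LEMMA 9. *The function $g$ is L-convex.*

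*Proof.* Invariance under adding $\mathbf 1$ is clear, so it suffices to check the unit squares in $Q_R$. We always have $|\kappa_{uv}\psi|\le12B\le2\lambda$. A square is therefore satisfactory if $\kappa_{uv}g_0\ge2$ on it.

On $Q_R$ we have $|S|\le4R$ and $|D_vS|\le2$, so $|D_v(S^2)|\le16R$. For $u\in\{1,2\}$ and $w\in\{3,4\}$ this gives $\kappa_{uw}g_0\ge34R-32R\ge2$.

For partners, no term of $S$ involves both $q_v$ and $q_{\bar v}$. Hence

$$\kappa_{v\bar v}\,g_0(q)=2\,D_vS(q)\,D_{\bar v}S(q).\tag{4}$$

Both $D_1S$ and $D_2S$ are nonnegative integers, and both $D_3S$ and $D_4S$ are nonpositive integers. So (4) is at least $2$ unless one factor vanishes. It remains to show that $D_vS(q)=0$ implies $\kappa_{v\bar v}\psi(q)=0$.

Suppose $D_1S(q)=0$. This means $q_1-q_3\in2A_{13}$ and $q_1-q_4\in2A_{14}$. Modulo $\mathbf 1$, we have $q=2P$ or $q=2P+\chi_2$ with a $1$-marked point $P$. In both cases (3) gives $D_1\psi(q)=\xi_1(P)$. This value does not depend on $q_2$, so $\kappa_{12}\psi(q)=0$.

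Suppose $D_3S(q)=0$. This means $q_1-q_3-1\in2A_{13}$ and $q_2-q_3-1\in2A_{23}$. Modulo $\mathbf 1$, we have $q=2P+\chi_{\{1,2\}}$ or $q=2P+\chi_{\{1,2,4\}}$ with a $3$-marked point $P$. In both cases $D_3\psi(q)=\xi_3(P)$, which does not depend on $q_4$. So $\kappa_{34}\psi(q)=0$.

The cases $v=2$ and $v=4$ follow by interchanging the partners. ∎

On the edges of $Q_R$ we have

$$|D_vg|\le\lambda(68R^2+16R)+6B\le510\,\alpha R^3.$$

Let $\omega$ be the restriction of $g^\bullet$ to the box $\|x\|_\infty\le510\,\alpha R^3$, with the coordinates in $V-K$ fixed at zero. It is an instance by (F1) and (F3).

Choose $o\in(0,1)^V$ with $o_1>o_2>o_3>o_4$. For $P\in\mathbf Z^4$, extended by zero outside $K$, put $p^P=2P+o$. If $0\le2P_v<R$ for all $v\in K$, then (2) and (3) give

$$x_\omega(p^P)|_K=\lambda\,\eta(P)+\xi(P),\qquad\text{where }\ \eta_v(P)=D_vg_0(2P+\chi_{\{1,\dots,v-1\}}).\tag{5}$$

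The vector $\eta(P)$ is integral and has sum zero. If $P$ is $v$-marked, then $D_vS$ vanishes on the whole line through $2P+\chi_{\{1,\dots,v-1\}}$ in direction $\chi_{\bar v}$. Together with (4), this shows that

$$\text{on a line of $v$-marked points in direction $\chi_{\bar v}$, both $\eta_v$ and $\xi_v$ are constant.}\tag{6}$$

### 4.3 Counting the changes

*Proof of Theorem 7.* Let $\omega'$ be an $\alpha$-scaling, and put $\delta=e_R(\omega,\omega')$. Let $t=\lfloor R/(2W)\rfloor$, which is positive for large $R$, and

$$\mathcal P=\{(i,\,Nj,\,N^2r,\,N^3\varepsilon)\mid0\le r<m,\ (i,j)\in I_r\times J_r,\ \varepsilon\in\{0,1\}\}.$$

This set lies in $[0,W)^4$ and has $8m$ elements. For $z\in\{0,\dots,t-1\}^4$, we call $Wz+\mathcal P$ a *block*. Each point $P$ of a block is marked for all four $v$ and satisfies (5), and $p^P$ has spread less than $R$.

Choose $o$ so that $\omega'$ has a unique minimizer $x'(P)=x_{\omega'}(p^P)$ at each of these finitely many prices. A block is *good* if it satisfies the following two conditions.

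(a) For each $v\in K$, the coordinate $x'_v$ takes equal values at any two points of the block that differ only in coordinate $\bar v$.

(b) The sum $\sum_{v\in K}x'_v$ is constant on the block.

We first bound the number of blocks that are not good. Fix $v$ and a line in direction $\chi_{\bar v}$ through a block point. By (5) and (6), all values of $x'_v$ at block points on this line lie within $\delta$ of one constant. They are multiples of $\alpha$, and they are monotone along the line by Lemma 2. Different blocks occupy disjoint intervals of the line. Hence the line violates (a) in at most $2\delta/\alpha$ blocks. Over all $v$, there are at most $4|\mathcal P|t^3$ such lines.

For (b), recall that the sum of all coordinates of $x'$ is constant. Applying Lemma 2 to each element outside $K$, we see that $\sum_{v\in K}x'_v(P)$ is nondecreasing in $P$. It lies in $[-4\delta,4\delta]$. Every point of the block with index $z$ is below every point of the block with index $z+\mathbf 1$. Thus (b) fails for at most $8\delta/\alpha$ blocks on each diagonal $z+\mathbf Z\mathbf 1$, and there are at most $4t^3$ diagonals.

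The number of blocks that are not good is therefore at most

$$(8|\mathcal P|+32)\,t^3\delta/\alpha\le256\,L\,t^3\delta/\alpha .$$

If none of the $t^4$ blocks is good, then

$$\delta\ge\frac{\alpha t}{256L}.\tag{7}$$

Suppose now that some block is good. On this block put $y(P)=x'(P)|_K-\lambda\eta(P)$. Since $\alpha$ divides $\lambda$, we have $y(P)\in\alpha\mathbf Z^4$. By (5), $\|y(P)-\xi(P)\|_\infty\le\delta$.

Index the points of the block by $(i,j,r,\varepsilon)$. Condition (a) and (6) show that $y_1,y_2,y_3,y_4$ do not depend on $j,i,\varepsilon,r$, respectively. By (b), the sum

$$y_1(i,r,\varepsilon)+y_2(j,r,\varepsilon)+y_3(i,j,r)+y_4(i,j,\varepsilon)$$

is constant. Subtract its value at $\varepsilon=0$ from its value at $\varepsilon=1$. The term $y_3$ cancels, and it follows that

$$Y'(i,j)=y_4(i,j,1)-y_4(i,j,0)$$

is additive on every rectangle $I_r\times J_r$. Extend $Y'$ by zero to the entries covered by no rectangle.

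The entries of $Y'$ lie in $\alpha\mathbf Z$. Since $\xi_4=\varepsilon Y(i,j)$ on the block, we have $|Y'-Y|\le2\delta$ on all covered entries, including the four corners. Lemma 8 now gives

$$\delta\ge\frac{\alpha F}{24}\ge\frac{\alpha R}{24}.\tag{8}$$

Since $t=\lfloor R/(256L^3)\rfloor$ and $L=O(\log R)$, either of (7) and (8) proves the theorem. ∎

The exchange graph of this instance has all its edges inside $K$. Theorems 6 and 7 therefore give the following dichotomy.

COROLLARY 10. *Let $H$ be a graph on $V$ and let $\alpha\ge2$. The quantity $\inf_{\omega'}e_\infty(\omega,\omega')$, taken over $\alpha$-scalings $\omega'$, is bounded over all instances $\omega$ with exchange graph contained in $H$ if and only if $H$ has no $K_4$ subgraph. In that case it is at most $n^2\alpha$.*

## 5 Conclusion

We have shown that M-convex functions, unlike base polyhedra, admit no scaling whose error is bounded in terms of $n$ and $\alpha$. For fixed $n\ge4$ and $\alpha\ge2$, the worst-case error over integer-valued instances and prices of spread less than $R$ is $\alpha R^{1-o(1)}$. The quadratic perturbation of [5] attains this order. The algorithms of [6, 7, 13, 14] are unaffected, since they do not use such a scaling.

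The lower bound uses only three properties of the scaled minimizers: they lie in $\alpha\mathbf Z^V$, they have constant sum, and they satisfy Lemma 2. It therefore applies to every rounding rule with these properties, whether or not the rule comes from a cost function. In the language of [8], a strong substitutes demand for three goods cannot always be approximated, with bounded error, by a strong substitutes demand in lots of two units.

Some questions remain open. A factor of $\log^4R$ separates Theorems 3 and 7. In terms of the domain bound $U$ alone, for fixed $n\ge4$ and $\alpha=2$, we have proved the lower bound $\Omega(U^{1/3}/\log^4U)$ but no upper bound better than the trivial $O(U)$. Finally, Theorem 6 is an existence statement, and we make no claim about computing its decomposition efficiently.
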